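# LQG Recovery in Indirect Feedback Stochastic MPC: A Short Proof via a Minimum-Norm Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muntwiler, Wabersich, Miklos and Zeilinger showed that their output feedback stochastic model predictive controller reproduces the linear-quadratic-Gaussian (LQG) controller when the latter is the unique solution of the chance-constrained control problem. Their result concerns linear systems with individual half-space chance constraints, the Riccati terminal cost and tube gain, and no terminal constraint. We give a short, self-contained proof under the same design. One substitution turns the online problem into a deterministic minimum-norm problem whose constraint bounds are the safety margins of the LQG loop. If these margins are nonnegative, the minimizer is zero, which is the theorem. The argument needs only feasibility of the LQG controller and shows that feasibility is also necessary. It applies to any observer gain and any noise distribution, provided the constraints are tightened by exact quantiles.

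## I. Introduction

Stochastic model predictive control (SMPC) enforces constraints with a prescribed probability, which makes it applicable under unbounded noise. When only noisy outputs are measured, it is paired with a state estimator. A basic test of such a design is whether it leaves the LQG controller unchanged when that controller already meets the constraints. Muntwiler et al. [1] combine a Kalman filter (KF) with indirect feedback SMPC and prove that the resulting indirect output feedback SMPC (IOF-SMPC), suitably designed, passes this test [1, Thm. 2]. This paper simplifies the proof of that theorem.

*Related Work:* Indirect feedback was introduced by Hewing, Wabersich and Zeilinger [2], together with its feasibility and constraint satisfaction guarantees. Recovery of the linear-quadratic regulator (LQR) under state feedback is due to Hewing and Zeilinger [3, Lem. 1], which we know through the accounts in [1], [4]. The proof in [1] adapts that lemma. It takes the unconstrained optimal prediction, matches it with the closed-loop nominal trajectory, and checks its feasibility using Gaussian probabilistic reachable sets. More recently, Schießl et al. [5, Cor. 5.4] used stochastic dissipativity to obtain average-cost optimality of a state feedback scheme with LQR tube gain. That result concerns the cost and does not identify the applied input.

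The tools used below are classical. Completing the square with the Riccati equation is textbook material [6]. Writing the input as a linear feedback plus a penalized correction is standard in robust MPC [7], [8]. Quantile tightening appears in [9]. Köhler, Geuss and Zeilinger [4] formulate state feedback SMPC with indirect feedback in terms of corrections and quantiles, and we borrow their constraint notation.

*Contribution:* We measure both the decision variables and the constraints relative to the LQG loop. With the Riccati design and no terminal constraint, the state estimate then drops out of the optimization, which simply seeks the smallest admissible correction to the LQG input (Lemma 2). The recovery theorem and its converse follow by inspection (Theorem 2). The proof uses no dynamic programming, separation principle, covariance propagation or reachable sets, and it quotes no result from the literature.

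For completeness, Section III-D proves the other guarantee of [1], closed-loop constraint satisfaction. The accompanying recursive feasibility statement [1, Lem. 1] needs a corrected terminal condition, as Section V shows. The recovery theorem depends on neither result.

## II. Problem Formulation

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+w_x(k),\qquad y(k)=Cx(k)+w_y(k), \tag{1}$$

with chance constraints

$$\Pr\big(F_jx(k)+G_ju(k)\le 1\big)\ge p_j,\qquad j=1,\dots,n_c,\quad k\ge0. \tag{2}$$

Here $p_j\in(0,1)$, and $F_j,G_j$ are the rows of matrices $F,G$. The state constraints of [1] have $G_j=0$, and the input constraints have $F_j=0$. Probabilities are taken over the initial state and the noise, as in the tightening of [1], which includes the initial covariance. Vector inequalities hold componentwise, and $\mathbf 1$ is the vector of ones.

In the *Gaussian setting* of [1], we have $x(0)\sim\mathcal N(\mu,\Sigma^{x_0})$, $w_x(k)\sim\mathcal N(0,\Sigma^{w_x})$ and $w_y(k)\sim\mathcal N(0,\Sigma^{w_y})$, all independent. Our proofs allow any fixed joint distribution and any vector $\mu$.

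Given $P,Q,R\succ0$, the stochastic optimal control problem is

$$\min\ \lim_{T\to\infty}\frac1T\,\mathbb E\Big[\|x(T)\|_P^2+\sum_{k=0}^{T-1}\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big)\Big]\quad\text{s.t. (1), (2)}, \tag{3}$$

over causal output feedback policies.

## III. Indirect Feedback SMPC with State Estimation

This section restates the controller of [1]. The observer gain $L$ and the tube gain $K$ are arbitrary for now, and $A_K:=A+BK$. In [1], $L$ is the stationary KF gain.

### A. Estimator and Error Dynamics

The estimate $\hat x$, the nominal state $z$ and the input are given by

$$\hat x(k+1)=(I-LC)\big(A\hat x(k)+Bu(k)\big)+Ly(k+1), \tag{4}$$

$$z(k+1)=Az(k)+Bv(k),\qquad u(k)=v(k)+K\big(\hat x(k)-z(k)\big), \tag{5}$$

where $\hat x(0)=z(0)=\mu$ and the nominal input $v(k)$ remains to be chosen. Subtracting (4) and (5) from (1), the errors $\Delta:=x-\hat x$ and $e:=x-z$ satisfy

$$\begin{aligned}\Delta(k+1)&=(I-LC)\big(A\Delta(k)+w_x(k)\big)-Lw_y(k+1),\\ e(k+1)&=A_Ke(k)-BK\Delta(k)+w_x(k),\end{aligned}$$

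with $\Delta(0)=e(0)=x(0)-\mu$. Neither recursion contains $v$. Therefore

$$Fx(k)+Gu(k)=Fz(k)+Gv(k)+\varepsilon(k), \tag{6}$$

where $\varepsilon:=Fe+GK(e-\Delta)$ is the same random process for every choice of $v$.

### B. Constraint Tightening

For a real random variable $Y$, let $q_p(Y):=\min\{t:\Pr(Y\le t)\ge p\}$. The minimum exists because distribution functions are right-continuous. For every constant $t$,

$$\Pr(Y\le t)\ge p\iff q_p(Y)\le t,\qquad q_p(Y+t)=q_p(Y)+t. \tag{7}$$

The tightening vector $c_k$ has entries

$$c_{j,k}:=q_{p_j}\big(\varepsilon_j(k)\big). \tag{8}$$

This is the tightening of [1]. Indeed, in the Gaussian setting $\varepsilon_j(k)\sim\mathcal N(0,\sigma^2)$ for some $\sigma\ge0$, so $c_{j,k}=\sigma\Phi^{-1}(p_j)$, where $\Phi$ is the standard normal distribution function. In [1, Eq. (21)] this number is written with the chi-squared quantile as $\sqrt{\chi_1^2(2p_j-1)\,\sigma^2}$, an expression defined for $p_j\ge\frac12$.

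### C. MPC Formulation

Fix a horizon $N\ge1$. At time $k$, the IOF-SMPC solves

$$\min_{\{v_i\},\{z_i\}}\ \|\bar x_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\bar x_i\|_Q^2+\|\bar u_i\|_R^2\big) \tag{9a}$$

subject to, for $i=0,\dots,N-1$,

$$z_0=z(k),\qquad z_{i+1}=Az_i+Bv_i, \tag{9b}$$

$$Fz_i+Gv_i\le\mathbf 1-c_{k+i}, \tag{9c}$$

$$z_N\in\mathbb Z_f. \tag{9d}$$

The predicted states and inputs in the cost are

$$\bar x_i:=z_i+A_K^i\big(\hat x(k)-z(k)\big),\qquad \bar u_i:=v_i+K(\bar x_i-z_i).$$

They satisfy $\bar x_0=\hat x(k)$ and $\bar x_{i+1}=A\bar x_i+B\bar u_i$. The controller applies (5) with $v(k)=v_0^*$, taken from a measurably chosen minimizer.

### D. Feasibility and Constraint Satisfaction

The two arguments in this subsection are those of [2, Thms. 1 and 2], written with quantiles. They are not needed in Section IV.

**Assumption 1 (Terminal Set).** There is a map $\pi_f$ such that, for all $z\in\mathbb Z_f$ and all $k\ge N$,

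$$Az+B\pi_f(z)\in\mathbb Z_f,\qquad Fz+G\pi_f(z)\le\mathbf 1-c_k.$$

**Lemma 1 (Recursive Feasibility).** Under Assumption 1, if (9) is feasible at time $0$, then it is feasible at all times.

*Proof:* If $(v_0^*,\dots,v_{N-1}^*)$ is chosen at time $k$, then $(v_1^*,\dots,v_{N-1}^*,\pi_f(z_N^*))$ is feasible at time $k+1$. The shifted stages keep their bounds in (9c), and Assumption 1 covers the last stage and (9d). ∎

**Theorem 1 (Constraint Satisfaction).** If the closed loop is well defined, that is, (9) almost surely has a solution at every time, then it satisfies (2).

*Proof:* By (6) and (9c) with $i=0$, we have $F_jx(k)+G_ju(k)\le1$ whenever $\varepsilon_j(k)\le c_{j,k}$. By (8), this event has probability at least $p_j$. ∎

**Remark 1.** In [1, Ass. 2], the inequality of Assumption 1 is imposed only for the stationary tightening $c_\infty$. This suffices if $c_k\le c_\infty$ for all $k\ge N$, but not in general (Section V). The terminal conditions in [2], [5] do account for all time steps.

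## IV. Recovery of Unconstrained LQG

We now drop (9d) and adopt the design of [1, Ass. 3].

**Assumption 2 (Riccati Design).** With $S:=R+B^\top PB\succ0$, the terminal weight and tube gain satisfy

$$SK=-B^\top PA,\qquad Q+A^\top PA-P=K^\top SK. \tag{10}$$

These are the LQR gain formula and the algebraic Riccati equation. The minus sign is required by the convention $A_K=A+BK$ and is missing in [1, Eq. (27)].

Let $x^\circ,u^\circ$ be the state and input of the *linear loop*, that is, (1) and (4) under $u=K\hat x$. In the Gaussian setting with the KF gain, this is the LQG loop. Define its *margins* $m_k$ by

$$m_{j,k}:=1-q_{p_j}\big(F_jx^\circ(k)+G_ju^\circ(k)\big).$$

By (7), the linear loop satisfies (2) if and only if $m_k\ge0$ for all $k$.

**Lemma 2 (Minimum-Norm Form).** Let Assumption 2 hold and set $s(k):=z(k)-A_K^k\mu$. The invertible substitution

$$s_i=z_i-A_K^{k+i}\mu,\qquad d_i=v_i-Kz_i$$

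turns (9a)–(9c), up to an additive constant in the cost, into

$$\begin{aligned}\min_{\{d_i\},\{s_i\}}\ &\sum_{i=0}^{N-1}\|d_i\|_S^2\\ \text{s.t. }\ &s_0=s(k),\qquad s_{i+1}=A_Ks_i+Bd_i,\\ &(F+GK)s_i+Gd_i\le m_{k+i},\qquad i=0,\dots,N-1.\end{aligned} \tag{11}$$

The controller becomes $u(k)=K\hat x(k)+d_0^*$, with $s(k+1)=s_1^*$ and $s(0)=0$.

*Proof:* The dynamics and the controller follow by inserting $v_i=Kz_i+d_i$ into (9b) and (5).

For the constraints, note that the linear loop is the choice $v=Kz$ in (5), whose nominal state is $A_K^k\mu$. Hence (6)–(8) give

$$m_k=\mathbf 1-c_k-(F+GK)A_K^k\mu .$$

Subtracting $(F+GK)A_K^{k+i}\mu$ from both sides of (9c) yields the inequality in (11).

For the cost, expanding the squares and using (10) gives, for all $x$ and $u$,

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_S^2 .$$

Sum this identity along $(\bar x_i,\bar u_i)$. The terms in $P$ telescope and $\bar u_i-K\bar x_i=d_i$, so the cost (9a) equals $\|\hat x(k)\|_P^2+\sum_i\|d_i\|_S^2$. ∎

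**Theorem 2 (LQG Recovery).** Consider (9) with the tightening (8) and without the terminal constraint (9d), and let Assumption 2 hold. For any $N\ge1$, any observer gain $L$ and any noise distribution, the following are equivalent:

1. The linear loop satisfies the chance constraints (2).
2. For every realization and every $k\ge0$, the problem is feasible and the IOF-SMPC applies $u(k)=K\hat x(k)$.

*Proof:* Suppose all margins are nonnegative. If $s(k)=0$, then the zero sequence is feasible in (11), and it is the unique minimizer because $S\succ0$. Thus $u(k)=K\hat x(k)$ and $s(k+1)=0$. Since $s(0)=0$, this holds for all $k$.

Conversely, if $d_0^*=0$ at all times, then $s(k)=0$ for all $k$, and the constraint with $i=0$ in (11) reads $0\le m_k$. ∎

Theorem 2 contains [1, Thm. 2]. That result takes the Gaussian setting with the KF gain, assumes stabilizability and detectability, and supposes that $u=K\hat x$ is the unique feasible and optimal solution of (3). Feasibility in (3) is statement 1. Statement 2 then says that the IOF-SMPC applies this optimal solution, which is the conclusion of [1, Thm. 2].

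Both proofs rest on the Riccati equation and an exact tightening. The proof in [1] also has to relate three trajectories: the optimal prediction from the random estimate, the nominal prediction, and the closed-loop nominal trajectory. In (11), the first is absent and the other two are zero. Optimality reduces to nonnegativity of a sum of squares, and feasibility is the hypothesis $m_k\ge0$ itself.

**Remark 2 (Active Constraints).** Lemma 2 does not require nonnegative margins. Problem (11) is a strictly convex quadratic program in $\{d_i\}$, and its data depend only on $k$ and $s(k)$. By induction, $s(k)$ and $d_0^*$ are deterministic for as long as the problem is feasible. Under Assumption 2 and without (9d), the IOF-SMPC is therefore the feedback $K\hat x$ plus a feedforward signal that can be computed offline.

## V. Numerical Examples

Both examples are scalar, use the Gaussian setting, and have a single constraint with $p=\Phi(1)$. Each tightening therefore equals one standard deviation.

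*Exact region of recovery:* Let $A=B=C=Q=1$, $R=2$, $\Sigma^{x_0}=\Sigma^{w_x}=1$ and $\Sigma^{w_y}=2$, with the constraint $\Pr(u(k)\le1)\ge p$. Then $P=2$, $K=-\frac12$ and $L=\frac12$. The filter starts at its stationary error variance, so its innovations $\nu(k)$ are independent with variance $4$. In the LQG loop, $\hat x(k+1)=\frac12\hat x(k)+\frac12\nu(k+1)$, which gives

$$m_k=1+2^{-k-1}\mu-\sqrt{(1-4^{-k})/3}.$$

Every margin is strictly increasing in $\mu$. At $\mu=-2$ we have $m_0=m_1=0$, and $m_k\ge\frac34-\frac1{\sqrt3}>0$ for $k\ge2$. By Theorem 2, for every horizon, the IOF-SMPC without terminal constraint recovers LQG exactly when $\mu\ge-2$.

*Stationary terminal tightening is insufficient:* Let $A=\frac12$, $B=C=1$, $K=0$, $N=1$, $\mu=-1$, $\Sigma^{x_0}=4$, $\Sigma^{w_x}=\frac34$ and $\Sigma^{w_y}=1$, with the constraint $\Pr(x(k)\le1)\ge p$. Since $e(k+1)=\frac12e(k)+w_x(k)$, we have

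$$c_0=2,\qquad c_1=\sqrt7/2,\qquad c_\infty=1.$$

The set $\mathbb Z_f=\{0\}$ with $\pi_f=0$ is invariant and satisfies the stationary condition $0\le1-c_\infty$. Problem (9) is feasible at time $0$, and its only feasible input $v_0=\frac12$ gives $z(1)=0$. At time $1$, constraint (9c) requires $0\le1-\sqrt7/2$, which is false. Thus [1, Lem. 1] needs a condition on the transient tightenings, such as Assumption 1.

## VI. Conclusion

With the Riccati terminal cost and tube gain, exact quantile tightening and no terminal constraint, the IOF-SMPC computes the smallest correction to $u=K\hat x$ that meets the tightened constraints over its horizon. The applied correction is zero at all times exactly when the linear loop satisfies the chance constraints. For Gaussian noise and the Kalman gain, this gives the LQG recovery theorem of [1].
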